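\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Information-Theoretic Limits of Layering\\ as a Source of Inductive Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feder, Urbanke and Fogel proposed that learning architectures owe their \emph{broad complexity range} to their \emph{layered structure}. We determine how much layering can deliver. Consider any architecture that is affine in each of $L$ layers, up to a scalar normalization, with a uniform prior on an arbitrary convex set in each layer. We show that, at constant accuracy, all bounded targets of prior complexity at most $C$ have complexity at most $K^L(1+C/L)^{2L}$ in a single \emph{linear} Gaussian model. Here $K$ is a constant, and the number of parameters does not enter. For Gaussian, ellipsoidal or box-shaped layers the exponent $2L$ drops to $L$. Both exponents are optimal. For the latter kind of layers, the best complexity that any architecture can give to most $s$-sparse signals in $p$ features is of order $sL(p/s)^{1/L}$, for $L\le\log(p/s)$. With arbitrary convex layers, selecting one of $p$ features costs order $Lp^{1/(2L)}$, and simplices attain this. In both cases logarithmic depth is necessary and sufficient for reaching the description length of the signal. For linear regression with Gaussian inputs, the same limits hold for the regret of the Bayesian mixture itself.
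\end{abstract}

\section{Introduction}

In the framework of Feder, Urbanke and Fogel \cite{FUF}, an architecture is a map from parameters to models, and the learner is the Bayesian mixture with a uniform prior on the parameters. The \emph{complexity} of a target is the negative logarithm of the prior mass of the models close to it. An architecture is useful if its complexities span a broad range, with the signals of interest at the low end.

Their main structural thesis is that this range comes from \emph{layering}. A product of $L$ matrices represents the same functions as a single matrix, yet it favors simple ones. They argue that the effect is general, and that it should guide the search for alternatives to neural networks. This raises a quantitative question. How much bias can $L$ layers create? Could a shallow architecture do as well as a deep one if it had more parameters, better wiring, or a better-shaped parameter set?

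We answer this for all architectures in which layers interact by multiplication. The answer is that \emph{depth acts as an exponent}. Whatever $L$ layers achieve with complexity $C$, one linear layer achieves with complexity about $(C/L)^{L}$ if the layers are Gaussian, ellipsoids or boxes. For arbitrary convex layers the bound is about $(C/L)^{2L}$. Neither bound can be improved, and neither depends on width or wiring. In particular, the best possible choice of convex parameter sets is worth a factor of two in depth.

For sparse signals this yields a law that runs from no saving at depth one to the ideal codelength at logarithmic depth. The main text states and interprets the results, and the appendices contain all proofs. Section~\ref{sec:prior} lists the contributions and compares them with earlier work.

\section{Setup, Mixture Models, and Regret}

Inputs $x$ follow a distribution $P_X$, and $\HH=L^2(P_X)$. Each $f\in\HH$ defines a law $P_f$ of $(x,y)$ through $y=f(x)+\text{noise}$, with independent $\mathcal N(0,\frac12)$ noise. With this noise level, $D_{\mathrm{KL}}(P_f\|P_g)=\|f-g\|^2$. Logarithms are natural.

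An architecture is a map $\theta\mapsto f_\theta\in\HH$ together with a prior $w$ on $\theta\in\R^d$. The mixture and its online regret per sample are
\[
Q^n=\int P_{f_\theta}^{\otimes n}\,w(d\theta),\qquad
\regret_n(Q,f)=\frac1n D_{\mathrm{KL}}\bigl(P_f^{\otimes n}\,\|\,Q^n\bigr).
\]
The \emph{prior complexity} of a target $f$ is
\[
\Comp(f,\epsilon^2)=-\log w\{\theta:\|f-f_\theta\|^2\le\epsilon^2\}.
\]
It controls the regret \cite{Barron,FUF}:
\begin{equation}\label{eq:barron}
\regret_n(Q,f)\le\epsilon^2+\frac1n\Comp(f,\epsilon^2).
\end{equation}

\section{Layered Architectures}\label{sec:arch}

We consider models
\[
f_\theta=F(\theta)/Z(\theta),
\]
where $F:\R^d\to\HH$ is a polynomial map and $Z$ is any measurable nonzero scalar function. For example, $Z$ may be constant, a norm of the weights, or a partition function. We say that the architecture has \emph{depth} $L$ and \emph{type} $\alpha\in\{1,2\}$ in each of the following two cases.

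\paragraph{Independent layers.}
Here $\theta=(\theta_1,\dots,\theta_L)$, and $F$ is affine in each block $\theta_l$ when the other blocks are fixed. The blocks are independent under $w$ and have log-concave densities. The uniform distribution on any convex body is an example. The type is $\alpha$ if every nonzero linear functional $X$ of a single block satisfies
\begin{equation}\label{eq:tail}
\PP\bigl(|X-\E X|\ge t\sqrt{\operatorname{Var}X}\bigr)\le2\exp\bigl(-(t/b)^\alpha\bigr),\qquad t\ge0,
\end{equation}
for a fixed constant $b\ge1$. With an absolute constant $b$, \emph{all} log-concave layers have type~1, while Gaussians, ellipsoids and boxes have type~2 \cite{BGVV}.

This case includes deep linear networks of any widths, with biases, skip connections or convolutions, on top of any fixed nonlinear features. It also includes tensor networks, networks with frozen gates, and conditional means of chains of finite channels with uniformly distributed transition matrices.

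\paragraph{Shared weights.}
Here $F$ is any polynomial of total degree at most $L$. The type is~2 if $w$ is an affine image of an orthogonally invariant distribution, such as a Gaussian or the uniform prior on a ball. The type is~1 if $w$ is uniform on a box. This case includes tied weights, polynomial activations and linear attention. Note that depth now means degree in the parameters.

\medskip
Throughout, $K$ and $c$ denote positive constants that depend only on $b$ and may change from line to line. They never depend on $d$, $L$, $F$, $Z$ or $P_X$.

\section{Depth-Based Complexity Bounds}

Write $\cos(a,g)=\ip ag/(\|a\|\|g\|)$, with $\cos(a,0)=0$. The first part of the next theorem is proved in Appendix~\ref{app:main}, and the converse in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
Consider an architecture of depth $L$ and type $\alpha$. For $C\ge0$, let
\[
N=K^L\Bigl(1+\frac CL\Bigr)^{2L/\alpha}.
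\]
There is a positive semidefinite operator $\Sigma$ on $\HH$, of finite rank and trace at most one, with the following properties.
\begin{enumerate}
\item[(i)] If $\|a\|=1$, $\beta>0$ and $w\{\theta:|\cos(a,f_\theta)|\ge\beta\}\ge e^{-C}$, then $\ip a{\Sigma a}\ge\beta^2/N$.
\item[(ii)] If $\|f\|\le1$, $0<\epsilon\le1$ and $\Comp(f,\epsilon^2)\le C$, then $\|f-\Sigma^{1/2}v\|\le\epsilon$ for some $v$ with $\|v\|^2\le4N$. In the linear model with prior $\mathcal N(0,\epsilon^2\Sigma)$, every such $f$ has complexity
\[
\Comp_{\mathrm{lin}}(f,9\epsilon^2)\le 2N/\epsilon^2+1 .
\]
\end{enumerate}
Conversely, let $L\ge1$ and $C\ge300L$. There is an architecture with $L$ independent layers, uniform on balls if $\alpha=2$ and on simplices if $\alpha=1$, for which each of (i) and (ii) requires $N\ge(cC/L)^{2L/\alpha}$.
\end{theorem}

The same $\Sigma$ serves all targets of complexity at most $C$. At fixed depth, layering therefore gives at most a polynomial advantage over a kernel method, and the theorem identifies the degree of that polynomial.

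Two natural arguments do not give this result. Expanding $F$ in monomials gives a linear model with up to $\binom{d+L}{L}$ features, which is useless when $d$ is large. Moment inequalities for polynomials \cite{CW} would apply to the prior covariance of $F$ if $F$ had its typical size near the target. However, $F$ may be exponentially larger almost everywhere else. Approaching the target then forces polynomial equations on $\theta$, and already at depth two such equations can encode an arbitrary arithmetic circuit.

Our proof has two steps. First we replace the layers, one at a time, by Gaussian layers. Using the slicing theorem, each replacement loses only a constant factor of prior mass, however small that mass is. Then we restrict the Gaussian parameters to a random subspace of dimension $O(C+L)$ and count monomials there.

\section{The Role of the Architecture}

\subsection{Matching to Sparse Signals}

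Let $\phi_1,\dots,\phi_p\in\HH$ be orthonormal. For $S\subseteq\{1,\dots,p\}$ with $|S|=s$, let
\[
f_S=s^{-1/2}\sum_{i\in S}\phi_i .
\]
Describing $S$ takes about $s\log(p/s)$ nats. The next theorem says how close an architecture can come to this, even if it is designed with knowledge of the $\phi_i$ and of $s$. The proof is in Appendix~\ref{app:sparse}.

\begin{theorem}\label{thm:sparse}
\leavevmode
\begin{enumerate}
\item[(i)] Let $p\ge64s$ and $1\le L\le\log(p/s)$. In every architecture of depth $L$ and type $\alpha$, at least half of the targets $f_S$ satisfy
\[
\Comp(f_S,\tfrac1{16})\ge c\,\Psi,\qquad \Psi=s^{\alpha/2}L\Bigl(\frac ps\Bigr)^{\alpha/(2L)} .
\]
\item[(ii)] Let $p,L\ge1$ and $0<\epsilon\le1$. There is an architecture with $L$ independent layers, uniform on balls if $\alpha=2$ and on simplices if $\alpha=1$, such that for all $s$ and all $S$,
\begin{equation}\label{eq:upper}
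\Comp(f_S,2\epsilon^2)\le4sL\Bigl(\frac{2p}{s\epsilon^2}\Bigr)^{\alpha/(2L)}+s\log\frac1\epsilon+1 .
\end{equation}
\end{enumerate}
\end{theorem}

Take $\epsilon^2=1/32$. The two bounds then agree up to a constant factor for $\alpha=2$ and all $s$, and for $\alpha=1$ and $s=1$. This factor does not depend on $L$.

\subsection{Large Dynamic Range: Shallow versus Deep}

For selecting one of $p$ features, the optimal complexities have the following orders.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Layers & $L=1$ & $L=2$ & $L\le\log p$ & $L=\lfloor\log p\rfloor$\\
\midrule
Type 2 & $p$ & $p^{1/2}$ & $Lp^{1/L}$ & $\log p$\\
Arbitrary convex sets & $p^{1/2}$ & $p^{1/4}$ & $Lp^{1/(2L)}$ & $\log p$\\
\bottomrule
\end{tabular}
\end{center}
A linear model of type~2 charges order $p$ for most sparse signals, so it gains nothing from sparsity. For each fixed $L$, some architecture of depth $L+1$ beats \emph{all} architectures of depth $L$ and the same type by a power of $p$. Finally, $Lp^{\alpha/(2L)}=O(\log p)$ forces $L=\Omega(\log p)$. Within this class, depth is necessary for reaching the description length.

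\subsection{Large Dynamic Range: The Shape of the Parameter Set}

The two rows show that one simplex layer is worth two spherical layers, and that no convex body is worth more. The gain comes from the exponential tails of the coordinates of a simplex. Theorem~\ref{thm:main} shows that no other feature of a convex body can improve the exponent.

\subsection{Compositional Signals and Alternative Architectures}

Theorem~\ref{thm:sparse} applies to any orthonormal family. The $2^m$ parities of $m$ uniform bits are one such family, and each is computed by a time-varying two-state machine. An architecture of either type needs depth $\Omega(m/\log m)$ to give most of them polynomial complexity.

Some restriction on $F$ is needed for any such bound. Let $\theta$ be uniform on $[0,1]^p$, and normalize $\sum_i\max\{\theta_i-1+1/p,0\}\phi_i$ to unit norm when it is nonzero. Each $\phi_i$ then has prior mass at least $1/(ep)$. Thus inactive units, the other source of bias discussed in \cite{FUF}, can do in one layer what takes order $\log p$ multiplicative layers.

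\section{Regret Bounds}

Inequality \eqref{eq:barron} is only an upper bound, and a mixture of poor models can sometimes predict well. For layered parametrizations of linear regression with Gaussian inputs, this does not circumvent our limits. The proof is in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:regret}
Let $x\sim\mathcal N(0,I_p)$ and $\phi_i(x)=x_i$, and suppose that every $f_\theta$ is linear in $x$. Under the assumptions of Theorem~\ref{thm:sparse}(i), at least half of the targets satisfy, for all $n$,
\[
\regret_n(Q,f_S)\ge c\min\Bigl\{1,\frac\Psi n\Bigr\}-\frac2n .
\]
For the architecture of Theorem~\ref{thm:sparse}(ii), $\regret_n(Q,f_S)$ is at most $2\epsilon^2$ plus $1/n$ times the right side of \eqref{eq:upper}.
\end{theorem}

Suppose that $\alpha=2$ or $s=1$, and that $\Psi$ is large. Then $\Psi$ is the order of the sample size after which the best architecture keeps the regret on most targets below a small fixed level.

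\section{Our Contributions and Relation to Prior Work}\label{sec:prior}

\paragraph{Summary.}
We optimize prior complexity over all architectures of a given depth. This turns the layering thesis of \cite{FUF} into a theorem with a matching converse.

\medskip
\noindent\textbf{Main contributions:}
\begin{enumerate}
\item \textbf{An optimal simulation theorem.} One linear layer simulates $L$ layers at the cost of raising the complexity to the power $2L/\alpha$, whatever the number of parameters.
\item \textbf{A depth law for sparsity.} We obtain the exact order of the best complexity at every depth up to the logarithm, and corresponding regret bounds.
\item \textbf{A limit on the shape of the prior.} Simplices achieve the best exponent among all convex parameter sets. The key step is the replacement of a log-concave layer by a Gaussian one (Lemma~\ref{lem:replace}).
\end{enumerate}

\paragraph{Relation to prior work.}
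\emph{Prior complexity of particular architectures.}
Gluch and Urbanke \cite{GU} separate particular neural networks from linear schemes. Buzaglo et al.\ \cite{Buzaglo} bound the complexity of narrow teachers in wide networks. Alexander et al.\ \cite{Alexander} show that depth helps, and width hurts, random interpolation in matrix factorization. The closest work is that of Feder et al.\ \cite{LSA}, who construct a layered simplex prior for large alphabets. Its mixture over depths gives uniform distributions on sparse supports a complexity asymptotic to their description length. These results concern specified architectures. We know of no earlier depth-dependent lower bound that holds over all architectures and all numbers of parameters.

\emph{Product parametrizations.}
The link between products of $L$ factors and $\ell_{2/L}$ sparsity is well known \cite{Hoff,Gunasekar}. Theorem~\ref{thm:sparse}(ii) is a prior-mass version of it. What is new is that nothing else of the same depth does better in order.

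\emph{Linear models.}
For one Gaussian layer, Theorem~\ref{thm:main} is close to the relation between small balls and reproducing kernels \cite{KL}. Agapiou and Wang \cite{AW} show that Laplace priors can outperform Gaussian ones. Orthonormal targets are a standard obstacle for kernel methods \cite{Kamath}.

\emph{Singular learning theory.}
This theory gives the coefficient of $\log(1/\epsilon)$ in the complexity of a fixed architecture as $\epsilon\to0$ \cite{Watanabe}, with explicit results for deep linear networks \cite{Aoyagi,Tian}. We fix the accuracy and let the architecture vary.

\emph{Tools.}
We use the slicing theorem of Klartag and Lehec \cite{KLe}. Its connection to small-ball estimates is known \cite{DP}. The coordinate sampling in Lemma~\ref{lem:ellipsoid} is in the spirit of Maurey's empirical method. Random parameter subspaces were studied in \cite{Li,Larsen}, and their intersections with arbitrary sets were studied through hypercontractivity in \cite{KR}. The versions we need (Lemma~\ref{lem:hit}) follow quickly from Neeman's theorem \cite{Neeman} and from hypercontractivity, and we claim no novelty for them. Counting dimensions of tensor powers to handle $s$-element sets is an idea from set-membership data structures \cite{BMRV,RSV}, where a bound of the form $sL(p/s)^{1/L}$ also appears.

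\paragraph{Scope and limitations.}
For $\alpha=1$ and growing $s$, the bounds in Theorem~\ref{thm:sparse} differ by a factor $\sqrt s$. We do not treat shared weights or dependent layers on a general convex body. For shared weights on a box, we do not know whether the exponent $2L$ is optimal. Non-polynomial activations between trainable layers are outside our class. Theorem~\ref{thm:regret} concerns online regret, and we make no claim about gradient descent.

\appendix

\section{Layered Architectures -- Details}

This appendix shows how to replace one log-concave layer by a Gaussian layer. We write $\gamma$ for the standard Gaussian measure and $|\cdot|$ for the Euclidean norm. A distribution is \emph{isotropic} if it has mean zero and identity covariance. We use the following known facts.

\begin{enumerate}
\item[(F1)] \emph{Log-concavity} \cite{BGVV}. Affine images of a log-concave probability measure $\mu$, and its normalized restrictions to convex sets, are log-concave. For Borel sets $A,B$ we have $\mu(\frac{A+B}2)^2\ge\mu(A)\mu(B)$. Every closed half-space that contains the mean has mass at least $1/e$.
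\item[(F2)] \emph{Slicing theorem} \cite{KLe}. There is an absolute constant $K_0\ge1$ such that every isotropic log-concave density on $\R^j$ is at most $K_0^j$.
\item[(F3)] \emph{\v{S}id\'ak's lemma} \cite{Sidak}. If $B$ is symmetric and convex and $W$ is a symmetric slab, then $\gamma(B\cap W)\ge\gamma(B)\gamma(W)$.
\end{enumerate}

In this appendix, $\mu$ is an isotropic log-concave measure on $\R^d$ that satisfies \eqref{eq:tail}. Its marginals on subspaces have the same properties. Set
\[
c_1=(2b)^{-\alpha},\qquad K_1=16e^2K_0,\qquad M=17e^2K_1 .
\]

\subsection{The Mass of a Thin Convex Set}

\begin{lemma}\label{lem:density}
The density $\psi$ of a $j$-dimensional marginal of $\mu$, $j\ge1$, satisfies $\psi(z)\le K_1^je^{-2c_1|z|^\alpha}$.
\end{lemma}

\begin{proof}
For $z=0$ this is (F2). Let $z\neq0$. By log-concavity and (F2),
\[
\psi\Bigl(\frac{z+z'}2\Bigr)\ge\sqrt{\psi(z)\psi(z')}\ge\psi(z')\sqrt{\psi(z)K_0^{-j}} .
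\]
Integrate over $\{z':\ip{z'}z\ge0\}$. The left side gives $2^j$ times the mass of the half-space $\{\ip\cdot z\ge|z|^2/2\}$, which is at most $2^{j+1}e^{-c_1|z|^\alpha}$ by \eqref{eq:tail}. The right side gives at least $e^{-1}\sqrt{\psi(z)K_0^{-j}}$ by (F1). Squaring proves the claim.
\end{proof}

A convex set can have small mass because it is thin or because it is far from the mean. The next lemma shows that the two effects multiply. It is essential that the Gaussian mass appears with exponent one, since a smaller exponent would compound over the layers.

\begin{lemma}\label{lem:ellipsoid}
Let $A\subseteq\R^d$ be nonempty, closed and convex, and let $m$ be its point of least norm. Let $T_0:\R^d\to\HH$ be linear, with $\|T_0(\theta-m)\|\le2$ for all $\theta\in A$. Then
\[
\mu(A)\le Ke^{-c_1|m|^\alpha}\gamma(B),\qquad B=\{\xi:\|T_0\xi\|\le2M\}.
\]
\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which $\|T_0\xi\|^2=\sum_i\sigma_i^2\xi_i^2$. By the choice of $m$,
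\begin{equation}\label{eq:half}
\ip\theta m\ge|m|^2\qquad\text{for all }\theta\in A .
\end{equation}
If $\sum_i\sigma_i^2\le M^2$, then $\gamma(B)\ge3/4$ by Markov's inequality, and \eqref{eq:tail} and \eqref{eq:half} give the claim.

Otherwise choose $\lambda>0$ with $\sum_i\min\{\sigma_i^2,\lambda\}=M^2$. Call $i$ \emph{stiff} if $\sigma_i^2>\lambda$, and put
\[
\pi_i=\min\{\sigma_i^2/\lambda,1\},\qquad J=\sum_i\pi_i=\frac{M^2}\lambda,\qquad
\Delta=\prod_{i\text{ stiff}}\frac{\sqrt\lambda}{\sigma_i}.
\]
The number of stiff indices is at least $1$ and at most $J$.

\emph{The Gaussian mass.}
The set $B$ contains all $\xi$ with $|\xi_i|\le\sqrt\lambda/\sigma_i$ for stiff $i$ and $\sum_{i\text{ not stiff}}\sigma_i^2\xi_i^2\le2M^2$. The last condition has probability at least $1/2$. Also $\PP(|\xi_i|\le u)\ge u/e$ for $0\le u\le1$. Hence
\begin{equation}\label{eq:gaussmass}
\gamma(B)\ge\tfrac12e^{-J}\Delta .
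\end{equation}

\emph{Sampling coordinates.}
Place half-open intervals of lengths $\pi_i$ end to end. Let $I$ be the set of indices whose interval meets $U+\mathbb Z$, with $U$ uniform on $[0,1)$. Then $\PP(i\in I)=\pi_i$, every stiff index lies in $I$, and $|I|\ge\lfloor J\rfloor\ge J/2$. For $\theta\in A$,
\[
\E\sum_{i\in I}\max\{\sigma_i^2,\lambda\}(\theta_i-m_i)^2=\sum_i\sigma_i^2(\theta_i-m_i)^2\le4 .
\]
By Markov's inequality and Fubini's theorem, we can fix $I$ so that at least half of the mass of $A$ satisfies
\begin{equation}\label{eq:cyl}
\sum_{i\in I}\max\{\sigma_i^2,\lambda\}(\theta_i-m_i)^2\le8 .
\end{equation}
Let $j=|I|$. The unit ball of $\R^j$ has volume at most $(2\pi e/j)^{j/2}$, and $j\lambda\ge M^2/2$. So the ellipsoid \eqref{eq:cyl} in $\R^I$ has volume at most
\[
\Bigl(\frac{16\pi e}{j\lambda}\Bigr)^{j/2}\Delta\le\Bigl(\frac{17}M\Bigr)^j\Delta .
\]

\emph{The mass under $\mu$.}
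Project onto the span of $\R^I$ and $m$. Write the projection as $z=(z',z'')$, where $z'\in\R^I$ and $z''$ is the orthogonal component, of dimension at most one. For points of $A$ we have $|z|\ge|m|$ by \eqref{eq:half}. At such $z$, Lemma~\ref{lem:density} bounds the marginal density by $K_1^{j+1}e^{-c_1|m|^\alpha}e^{-c_1|z''|^\alpha}$. Integrating over $z''$, and over $z'$ in the ellipsoid, gives
\[
\mu(A)\le Ke^{-c_1|m|^\alpha}\Bigl(\frac{17K_1}M\Bigr)^j\Delta
=Ke^{-c_1|m|^\alpha}e^{-2j}\Delta .
\]
Since $2j\ge J$, the claim follows from \eqref{eq:gaussmass}.
\end{proof}

\subsection{Replacing One Layer}

Given $a_1,\dots,a_r\in\HH$, define
\begin{equation}\label{eq:rho}
\Gamma(g)=\prod_{i=1}^r|\ip{a_i}g|^{1/r},\qquad\rho(g)=\frac{\Gamma(g)}{\|g\|},\qquad\rho(0)=0 .
\end{equation}
The function $\rho$ is unchanged when $g$ is multiplied by a nonzero scalar. For $r=1$ and $\|a_1\|=1$ it equals $|\cos(a_1,g)|$, which is all that Theorem~\ref{thm:main} needs. Larger $r$ is used for sparse signals. For integers $t\ge1$, put
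\[
\tau_t=4(2/c_1)^{1/\alpha}\,t^{1/\alpha-1/2}\ \ge1 .
\]

\begin{lemma}\label{lem:replace}
There is $K_2\ge1$, depending only on $b$, such that for every affine map $T:\R^d\to\HH$ and every $\beta>0$,
\[
\mu\{\theta:\rho(T(\theta))\ge\beta\}\le K_2^r\sum_{t=1}^\infty e^{-t}\,
\gamma\Bigl\{\xi:\rho(T(\tau_t\xi))\ge\frac\beta{K_2\tau_t}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $P$, and assume that $P>0$.

\emph{Step 1: reduction to a convex set.}
Split the event according to the signs of the $r$ numbers $\ip{a_i}{T(\theta)}$. The geometric mean is concave on the positive orthant and the norm is convex, so each piece is convex. One piece has mass at least $2^{-r}P$. Let $\nu$ be $\mu$ conditioned on that piece; it is log-concave.

Choose $q>0$ with $\nu(\Gamma\circ T\le q)\ge2/3$ and $\nu(\Gamma\circ T\ge q)\ge1/3$. On the piece, $\Gamma(T(\theta))\le q$ implies $\|T(\theta)\|\le q/\beta$. So $\nu(\|T\|\le q/\beta)\ge2/3$. The midpoint of a point with $\|T\|>3q/\beta$ and a point with $\|T\|\le q/\beta$ has $\|T\|>q/\beta$. By (F1),
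\[
\nu(\|T\|>3q/\beta)\le\frac{(1/3)^2}{2/3}=\frac16 .
\]
Multiplying $T$ by a positive constant, we may assume that $3q/\beta=1$. Let $A$ be the set of $\theta$ that have the chosen signs and satisfy
\[
\Gamma(T(\theta))\ge\beta/3,\qquad\|T(\theta)\|\le1 .
\]
This set is closed and convex, and $\mu(A)\ge2^{-r}P/6$.

\emph{Step 2: choice of scale.}
Let $m$ be the point of least norm in $A$, and let $T_0$ be the linear part of $T$. Put $t=\lfloor c_1|m|^\alpha/2\rfloor+1$. Lemma~\ref{lem:ellipsoid} gives
\begin{equation}\label{eq:step2}
P\le K2^re^{-2t}\gamma(B).
\end{equation}
Write $\tau=\tau_t$ and $v=m/\tau$. Since $|m|\le(2t/c_1)^{1/\alpha}$, we have $|v|\le\sqrt t/4$.

\emph{Step 3: a Gaussian set around $m$.}
Let $\xi$ have law $\gamma$ conditioned on $B$. Write
\[
\ip{a_i}{T(m+\tau\xi)}=\ip{a_i}{T(m)}\,(1+Y_i).
\]
Each $Y_i$ is linear in $\xi$, so it is either zero or has a symmetric log-concave density. Such a density is nondecreasing on $(-\infty,0]$. Hence, for $0<\eta<1$,
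\[
\PP(|1+Y_i|\le\eta)\le\frac{2\eta}{1+\eta}\,\PP(-1-\eta\le Y_i<0)\le\eta .
\]
It follows that $\E\max\{0,-\log|1+Y_i|\}\le1$. Averaging over $i$ and applying Markov's inequality, we get
\[
\Gamma(T(m+\tau\xi))\ge e^{-4}\,\Gamma(T(m))
\]
with probability at least $3/4$. By (F3), $|\ip v\xi|\le2|v|$ also holds with probability at least $3/4$. Let $B'\subseteq B$ be the set where both hold. Then $\gamma(B')\ge\gamma(B)/2$, and
\begin{equation}\label{eq:step3}
\gamma(v+B')=\int_{B'}e^{-|v|^2/2-\ip v\xi}\,\gamma(d\xi)\ge e^{-t/32-\sqrt t/2}\,\gamma(B')\ge\tfrac12e^{-t}\gamma(B).
\end{equation}
For $\xi\in B'$, the vector $g=T(\tau(v+\xi))=T(m)+\tau T_0\xi$ satisfies $\|g\|\le1+2M\tau\le3M\tau$ and $\Gamma(g)\ge e^{-4}\beta/3$. Thus $\rho(g)\ge\beta/(9e^4M\tau)$. By \eqref{eq:step2} and \eqref{eq:step3}, $P$ is at most $K_2^r$ times the $t$-th term of the sum, for a large enough $K_2$.
\end{proof}

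\section{Depth-Based Complexity Bounds -- Details}\label{app:main}

\subsection{Random Subspaces}

We use two more known facts.
\begin{enumerate}
\item[(F4)] \emph{Neeman's theorem} \cite{Neeman}. Let $X_1,\dots,X_j$ be jointly Gaussian and centered in $\R^d$, with $\E X_iX_{i'}^\top=M_{ii'}I_d$, $M_{ii}=1$ and $M_{ii'}\ge0$. Among Borel sets $A_i$ of prescribed Gaussian measures, $\PP(X_i\in A_i\text{ for all }i)$ is maximized by half-spaces of the form $\{\xi:\xi_1\le h_i\}$.
\item[(F5)] \emph{Hypercontractivity} \cite[Chapter 10]{OD}. Let $(X_i,X_i')$ be independent pairs of uniform signs, each with correlation $\eta$. Then $\PP(X\in A,X'\in A')\le(\PP(X\in A)\PP(X'\in A'))^{1/(1+|\eta|)}$. The case of countably many pairs follows by approximation.
\end{enumerate}

\begin{lemma}\label{lem:hit}
\leavevmode
\begin{enumerate}
\item[(a)] Let $G$ be a $d\times k$ standard Gaussian matrix with $k\ge8C+40$. If $\gamma(A)\ge e^{-C}$, then the column space of $G$ meets $A$ with probability at least $1/2$.
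\item[(b)] Let $w$ be uniform on $[-1,1]^d$. For each $k\ge1$ there is a random $d\times k$ matrix $G$ such that, whenever $w(A)\ge e^{-C}$, its column space meets $A$ with probability at least $\frac12e^{-2C^2/k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal U$ be a countable dense subset of the unit vectors in $\R^k$ with nonnegative entries. The vectors $Gu$, $u\in\mathcal U$, are standard Gaussian and nonnegatively correlated. The complement of $A$ has measure at most that of $\{\xi_1\le\sqrt{2C}\}$. Apply (F4) to finite subsets of $\mathcal U$ and pass to the limit. With $\zeta$ the first row of $G$ and $\zeta_+$ its positive part,
\[
\PP(Gu\notin A\text{ for all }u\in\mathcal U)\le\PP\Bigl(\sup_{u\in\mathcal U}\ip\zeta u\le\sqrt{2C}\Bigr)\le\PP(|\zeta_+|^2\le2C).
\]
The variable $|\zeta_+|^2$ has mean $k/2$ and variance $5k/4$, and $2C\le k/4$. Chebyshev's inequality bounds the last probability by $20/k\le1/2$.

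(b) For $1\le j\le d$ and $i\ge1$, take independent uniform signs $\varsigma_{ji}$ and labels $\kappa_{ji}\in\{1,\dots,k\}$. Define
\[
(Gu)_j=\sum_{i\ge1}2^{-i}\varsigma_{ji}\,u_{\kappa_{ji}} .
\]
For each $u\in\{\pm1\}^k$, the vector $Gu$ has law $w$. For two such vectors $u,u'$, the sign sequences $(\varsigma_{ji}u_{\kappa_{ji}})$ and $(\varsigma_{ji}u'_{\kappa_{ji}})$ are as in (F5), with $\eta=\ip u{u'}/k$. Therefore
\[
\PP(Gu\in A,\ Gu'\in A)\le w(A)^{2-2|\eta|}\le w(A)^2e^{2C|\eta|}.
\]
Let $Y$ be the fraction of $u\in\{\pm1\}^k$ with $Gu\in A$. Then $\E Y=w(A)$. Averaging over $u$ and $u'$ gives
\[
\E Y^2\le2w(A)^2\cosh(2C/k)^k\le2w(A)^2e^{2C^2/k}.
\]
Now use $\PP(Y>0)\ge(\E Y)^2/\E Y^2$.
\end{proof}

\subsection{The General Bound}

Both lower bounds follow from the next statement.

\begin{proposition}\label{prop:master}
Consider an architecture of depth $L$ and type $\alpha$. For $C\ge0$ and an integer $r\ge1$, put
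\[
z=1+\frac C{rL},\qquad N_r=\bigl(Kr^{2/\alpha-1}z^{2/\alpha}\bigr)^L .
\]
There is a positive semidefinite operator $\Sigma_r$ on $\HH^{\otimes r}$, of finite rank and trace at most one, with the following property. For all $a_1,\dots,a_r\in\HH$ and $\beta>0$, with $\rho$ as in \eqref{eq:rho} and $\mathbf a=a_1\otimes\dots\otimes a_r$,
\begin{equation}\label{eq:master}
w\{\theta:\rho(f_\theta)\ge\beta\}\ge e^{-C}\quad\Longrightarrow\quad
\ip{\mathbf a}{\Sigma_r\mathbf a}\ge(\beta^2/N_r)^r .
\end{equation}
\end{proposition}

\begin{proof}
Since $\rho(f_\theta)=\rho(F(\theta))$, the normalization plays no role. We will construct a random set $\mathcal V\subseteq F(\R^d)$, whose law does not depend on the $a_i$ or on $\beta$, and numbers $D,\Lambda\ge1$ with three properties:
\begin{enumerate}
\item[(1)] The span of $\{g^{\otimes r}:g\in\mathcal V\}$ has dimension at most $D$.
\item[(2)] Under the hypothesis of \eqref{eq:master}, with probability at least $\frac12e^{-2rL}$ some $g\in\mathcal V$ has $\rho(g)^2\ge\beta^2/\Lambda$.
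\item[(3)] $\Lambda D^{1/r}\le(Kr^{2/\alpha-1}z^{2/\alpha})^L$.
\end{enumerate}
This suffices. Let $\Pi$ be the orthogonal projection onto the span in (1), and set $\Sigma_r=\E\Pi/D$. Its trace is at most one. Its rank is finite because $F(\R^d)$ spans a finite-dimensional space. For nonzero $g\in\mathcal V$,
\[
\ip{\mathbf a}{\Pi\mathbf a}\ge\frac{\ip{\mathbf a}{g^{\otimes r}}^2}{\|g\|^{2r}}=\rho(g)^{2r}.
\]
So (2) gives $\ip{\mathbf a}{\Sigma_r\mathbf a}\ge\frac12e^{-2rL}(\beta^2/\Lambda)^r/D$. By (3), this implies \eqref{eq:master} after enlarging $K$.

In each construction we use that the values of a polynomial map of degree at most $rL$ in $k$ variables span a space of dimension at most
\begin{equation}\label{eq:count}
\binom{k+rL}{rL}\le\Bigl(e\Bigl(1+\frac k{rL}\Bigr)\Bigr)^{rL}.
\end{equation}

\emph{Independent layers.}
An affine change of variables in each block makes the block isotropic, and preserves the assumptions. For $\mathbf t\in\{1,2,\dots\}^L$, write $|\mathbf t|=\sum_lt_l$ and
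\[
A_{\mathbf t}=\Bigl\{\xi\in\R^d:\rho\bigl(F(\tau_{t_1}\xi_1,\dots,\tau_{t_L}\xi_L)\bigr)\ge\beta\prod_{l=1}^L(K_2\tau_{t_l})^{-1}\Bigr\}.
\]
Apply Lemma~\ref{lem:replace} to the first block with the other blocks fixed, and integrate over them. Then do the same for the second block in each resulting term, and so on. This is valid because $K_2$ and the $\tau_t$ do not depend on the affine map. We obtain
\[
e^{-C}\le K_2^{rL}\sum_{\mathbf t}e^{-|\mathbf t|}\gamma(A_{\mathbf t}).
\]
Let $C'=C+L\log(2K_2^r)$, so that $C'\le KrLz$. Since $\sum_{\mathbf t}e^{-|\mathbf t|/2}<2^L$, some $\mathbf t$ satisfies $e^{-|\mathbf t|/2}\gamma(A_{\mathbf t})\ge e^{-C'}$. For this $\mathbf t$,
\[
\gamma(A_{\mathbf t})\ge e^{-C'}\qquad\text{and}\qquad|\mathbf t|\le2C' .
\]
The inequality between the arithmetic and geometric means gives
\[
\prod_{l=1}^L(K_2\tau_{t_l})^2\le K^L\Bigl(\frac{2C'}L\Bigr)^{(2/\alpha-1)L}\le\bigl(K(rz)^{2/\alpha-1}\bigr)^L=:\Lambda .
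\]
Let $k=\lceil8C'\rceil+40$. Let $G$ be a $d\times k$ standard Gaussian matrix, with row blocks $G_1,\dots,G_L$ corresponding to the layers. Define
\[
\mathcal V=\{F(\lambda_1G_1u,\dots,\lambda_LG_Lu):\lambda\in\R^L,\ u\in\R^k\}.
\]
This set does not depend on $\mathbf t$. Lemma~\ref{lem:hit}(a), applied to $A_{\mathbf t}$, gives (2). The $r$-th tensor power of the map defining $\mathcal V$ has degree at most $r$ in each $\lambda_l$, and total degree at most $rL$ in $u$. By \eqref{eq:count}, (1) holds with
\[
D=(r+1)^L\binom{k+rL}{rL}\le(Kz)^{rL}.
\]
Property (3) follows.

\emph{Shared weights, type 2.}
Absorb the affine map into $F$, so that $w$ is orthogonally invariant. Then $w$ is the law of $\vartheta(|\xi|)\xi$ for $\xi\sim\gamma$ and a suitable measurable scalar function $\vartheta$. Take $G$ standard Gaussian with $k=\lceil8C\rceil+40$ columns, and let $\mathcal V=\{F(Gu):u\in\R^k\}$. Apply Lemma~\ref{lem:hit}(a) to $\{\xi:\rho(F(\vartheta(|\xi|)\xi))\ge\beta\}$. The column space is closed under scaling, so (2) holds with $\Lambda=1$. By \eqref{eq:count} we can take $D=(Kz)^{rL}$.

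\emph{Shared weights, type 1.}
We may assume that the box is $[-1,1]^d$. Take $G$ from Lemma~\ref{lem:hit}(b) with $k=\lfloor C^2/(rL)\rfloor+1$, and again let $\mathcal V=\{F(Gu):u\in\R^k\}$. Then (2) holds with $\Lambda=1$. By \eqref{eq:count} we can take $D=(2ez^2)^{rL}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

\begin{proof}
Part (i) is Proposition~\ref{prop:master} with $r=1$ and $\Sigma=\Sigma_1$.

For (ii), let $a$ be a unit vector with $\ip af>\epsilon$. If $\|f_\theta-f\|\le\epsilon$, then $\ip a{f_\theta}\ge\ip af-\epsilon$ and $\|f_\theta\|\le2$. So (i) applies with $\beta=(\ip af-\epsilon)/2$, and gives
\[
\ip af\le\epsilon+2\sqrt N\,\|\Sigma^{1/2}a\| .
\]
This inequality is trivial for all other unit vectors. Its right side is the support function of the closed convex set
\[
\{g+\Sigma^{1/2}v:\|g\|\le\epsilon,\ \|v\|\le2\sqrt N\}.
\]
By the separation theorem, $f$ lies in this set.

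We may take $v$ in the range of $\Sigma$. Let $\xi$ be standard Gaussian on that range, so that $\epsilon\Sigma^{1/2}\xi\sim\mathcal N(0,\epsilon^2\Sigma)$. The symmetric set $W=\{\xi:\|\Sigma^{1/2}\xi\|\le2\}$ has measure at least $3/4$. For $\xi\in v/\epsilon+W$ we have $\|\epsilon\Sigma^{1/2}\xi-f\|\le3\epsilon$. By symmetry of $W$ and Jensen's inequality,
\[
\gamma(v/\epsilon+W)\ge e^{-\|v\|^2/(2\epsilon^2)}\gamma(W)\ge\tfrac34e^{-2N/\epsilon^2}.\qedhere
\]
\end{proof}

\section{The Role of the Architecture -- Details}\label{app:sparse}

\subsection{Lower Bound: Proof of Theorem~\ref{thm:sparse}(i)}

\begin{proof}
Suppose that at least half of the sets $S$ satisfy $\Comp(f_S,\frac1{16})\le C$, and call these sets \emph{good}. It suffices to show that $C\ge c\Psi$. Put $r=\lceil s/2\rceil$. A fixed $r$-element set is contained in a fraction at most $(s/p)^r$ of all the sets $S$.

\emph{A packing bound.}
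If $f_S$ and $f_{S'}$ are both within $1/4$ of $f_\theta$, then $|S\triangle S'|\le s/4$, and so $|S\cap S'|\ge r$. Hence each $f_\theta$ is within $1/4$ of a fraction at most $\binom sr(s/p)^r\le(4s/p)^r$ of the targets. Integrating over $\theta$ gives $\frac12e^{-C}\le(4s/p)^r$. Since $p\ge64s$ and $L\le\log(p/s)$,
\begin{equation}\label{eq:kraft}
C\ge r\log\frac p{8s}\ge\frac s4\log\frac ps\ge\frac{sL}4 .
\end{equation}

\emph{Many aligned subsets.}
For an $r$-element set $I$, let $\rho_I$ be the function \eqref{eq:rho} for the vectors $\phi_i$, $i\in I$. Put $\beta=2/(5\sqrt s)$.

If $\|f_\theta-f_S\|\le1/4$, then $\|f_\theta\|\le5/4$, and at most $s/4$ indices $i\in S$ have $\ip{\phi_i}{f_\theta}<1/(2\sqrt s)$. So $\rho_I(f_\theta)\ge\beta$ for some $I\subseteq S$. There are at most $2^s$ choices of $I$. Thus every good $S$ contains an $I$ with
\[
w\{\theta:\rho_I(f_\theta)\ge\beta\}\ge e^{-C-s}.
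\]
There must be at least $\frac12(p/s)^r$ distinct such sets $I$.

\emph{The trace bound.}
Apply Proposition~\ref{prop:master} with $C+s$ in place of $C$. By \eqref{eq:kraft},
\[
z=1+\frac{C+s}{rL}\le3+\frac{2C}{sL}\le\frac{14C}{sL}.
\]
The $r!$ orderings of all the sets $I$ give orthonormal tensors $\phi_{i_1}\otimes\dots\otimes\phi_{i_r}$. Since $\Sigma_r$ has trace at most one,
\[
\frac12\Bigl(\frac ps\Bigr)^rr!\,\Bigl(\frac4{25sN_r}\Bigr)^r\le1 .
\]
Using $r!\ge(s/(2e))^r$, we get $p/s\le25eN_r$. Taking $L$-th roots,
\[
\Bigl(\frac ps\Bigr)^{1/L}\le Ks^{2/\alpha-1}\Bigl(\frac C{sL}\Bigr)^{2/\alpha}=\frac Ks\Bigl(\frac CL\Bigr)^{2/\alpha}.
\]
This is $C\ge c\Psi$.
\end{proof}

\subsection{Upper Bound: Proof of Theorem~\ref{thm:sparse}(ii) and of the Converse in Theorem~\ref{thm:main}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(ii)]
Take the diagonal network
\[
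f_\theta=\frac\epsilon{\sqrt{2p}}\sum_{i=1}^p\Bigl(\prod_{l=1}^L\theta_{li}\Bigr)\phi_i .
\]
First let the $\theta_{li}$ be independent, standard Gaussian if $\alpha=2$ and exponential with rate $\sqrt2$ if $\alpha=1$. In both cases $\E\theta_{li}^2=1$. The squared error outside $S$ has mean at most $\epsilon^2/2$, so it is at most $\epsilon^2$ with probability at least $1/2$.

Put $h=(2p/(s\epsilon^2))^{1/(2L)}\ge1$. The squared error on $S$ is at most $\epsilon^2$ provided that
\[
\prod_{l=1}^L(\theta_{li}/h)\in[1,1+\epsilon]\qquad\text{for all }i\in S .
\]
For each $i\in S$, reveal the factors in order. Require each partial product to lie in $[1,2]$, and the last one to lie in $[1,1+\epsilon]$. Given the earlier factors, this confines $\theta_{li}$ to a subinterval of $[0,2h]$. Its length is at least $1/2$ for $l<L$, and at least $\epsilon/2$ for $l=L$. Both densities are at least $e^{-3h^\alpha}$ on $[0,2h]$. So each $i\in S$ succeeds with probability at least $\epsilon e^{-4Lh^\alpha}$. By independence,
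\[
\Comp(f_S,2\epsilon^2)\le4sLh^\alpha+s\log(1/\epsilon)+\log2 .
\]

To obtain uniform priors, give each layer $d_0$ coordinates, of which only the first $p$ are used. Take the ball of radius $\sqrt{d_0}$ if $\alpha=2$, and the simplex $\{\theta_l\ge0:\sum_i\theta_{li}\le d_0/\sqrt2\}$ if $\alpha=1$. As $d_0\to\infty$, the law of the first $p$ coordinates converges in total variation to the product law used above \cite{DF}. There are finitely many sets $S$ and $\log2<1$, so \eqref{eq:upper} holds for large $d_0$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Let $p=\lfloor(C/(300L))^{2L/\alpha}\rfloor\ge1$, and use the architecture above with $\epsilon^2=1/32$. By \eqref{eq:upper} with $s=1$,
\[
\Comp(\phi_i,\tfrac1{16})\le256Lp^{\alpha/(2L)}+3\le C\qquad\text{for all }i .
\]
Property (i), with $\beta=3/5$, then gives $\ip{\phi_i}{\Sigma\phi_i}\ge9/(25N)$. Property (ii) gives $3/4\le2\sqrt N\|\Sigma^{1/2}\phi_i\|$. Summing over $i$, either property implies $N\ge9p/64\ge(cC/L)^{2L/\alpha}$.
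\end{proof}

\section{Regret Bounds -- Details}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix $f=f_S$, and consider the event
\[
\mathcal E=\Bigl\{\sum_{t=1}^n(y_t-f(x_t))^2\le n/2\Bigr\}.
\]
Under $P_f^{\otimes n}$ it has probability $\PP(\chi_n^2\le n)\ge1/2$. Under $P_{f_\theta}^{\otimes n}$, the residuals $y_t-f(x_t)$ are independent centered Gaussians of variance $\frac12+\|f_\theta-f\|^2$. If $\|f_\theta-f\|>1/4$, the probability of $\mathcal E$ is therefore at most
\[
\PP(\chi_n^2\le8n/9)\le e^{-n/324},
\]
where we used $\PP(\chi_n^2\le n-2\sqrt{nu})\le e^{-u}$ from \cite{LM}. Hence
\[
Q^n(\mathcal E)\le e^{-\Comp(f,1/16)}+e^{-n/324}.
\]
The data-processing inequality for the indicator of $\mathcal E$ gives
\[
n\regret_n(Q,f)\ge\frac12\log\frac1{Q^n(\mathcal E)}-\log2
\ge\frac12\min\Bigl\{\Comp(f,\tfrac1{16}),\frac n{324}\Bigr\}-2 .
\]
The lower bound now follows from Theorem~\ref{thm:sparse}(i). The upper bound follows from \eqref{eq:barron} and \eqref{eq:upper}.
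\end{proof}

\end{document}
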